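\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{{\bf x}}
\newcommand{\bh}{{\bf h}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bv}{{\bf v}}
\newcommand{\ba}{{\bf a}}
\newcommand{\be}{{\bf e}}
\newcommand{\bd}{{\bf d}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\Ex}{\mathbb{E}}
\begin{document}

\title{Storage Capacity of Vector-Neuron Memory\\
for Correlated Patterns and Noisy Cues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Hebbian associative memory in which patterns are first mapped into
statistically independent vector-neurons of bounded size. The $p$ patterns are
independent samples of $n$ letters from a stationary ergodic source. The cue is
an informative, jointly ergodic distortion of one pattern, and an arbitrarily
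small fraction of errors is allowed in recall. For a $D\times D$ interconnection
matrix, with $p$ and $D$ proportional to $n\to\infty$, we find the exact storage
capacity. It is optimized over all such maps and over all retrieval procedures
that either tolerate small perturbations of the matrix or make a limited number
of noisy passes through it. The capacity depends on the source and the noise only
through the conditional entropy rate $H>0$ of the pattern given the cue. For
$p>D$ recall is possible if $nH<\frac12[D+(p-D)\ln(1-D/p)]$ and impossible under
the reverse inequality. For $p<D$ it is always possible. When $D\gg n$ the
capacity is $D^2/(4nH)$, that is, $1/(4\ln2)$ bits per matrix element. This limit
is approached in one sweep by a parametrical network whose neurons have unequal
numbers of frequencies.
\end{abstract}

\section{Introduction}
The Hopfield model with $n$ binary neurons stores about $0.14\,n$ random patterns
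\cite{Ami}. This number becomes smaller when the cue is noisy or the patterns are
correlated. Much larger numbers were found for networks of $q$-valued neurons,
namely the Potts-glass neural network (PGNN) \cite{Kan} and the parametrical
neural network (PNN). Kryzhanovsky, Litinskii and Mikaelian \cite{KLM} described
both by one vector formalism. For errorless one-step recall by $N$ neurons, with
a fraction $b$ of them distorted in the cue, their estimate for PNN is
$$p\sim\frac{Nq^2}{2\ln N}\,(1-b)^2.$$

The same paper proposes to use such networks for correlated binary patterns. In
this {\it decorrelating PNN} a pattern is cut into blocks of $k$ letters, and each
block becomes the state of one vector-neuron. The estimated capacity grows
exponentially with $k$ \cite{Lit}. However, the interconnection matrix grows
faster. If letters are distorted with probability $a$, the estimated information
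per matrix element decays as $(1-a)^{2k}$. This leaves a question: for a matrix of
given size, how many patterns can the best decorrelating map store, and what is
the true price of correlations and noise?

Earlier results treat one model at a time. The capacity of Potts networks was
calculated by the replica method in \cite{KT}. For sparse coding with the Hebb
rule, Palm and Sommer obtained $1/(4\ln2)$ bits per synapse as an upper estimate of
the accessible information \cite{PS}, and one-step pattern completion gives half
of this value \cite{SSP}. Rigorous bounds for several sparse models are proved in
\cite{GHLV}. Recent papers study the Hopfield dynamics with correlated examples
\cite{Sto} and the sharp threshold of a linear memory with Gaussian vectors and
noiseless keys \cite{Bar}. We know of no result that optimizes the representation
of the patterns together with the retrieval.

In this paper we answer the question by a coding theorem. We allow any map that
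turns a pattern into independent centered vector-neurons of bounded size. We allow
any retrieval procedure, however complex, that tolerates small perturbations of
the Hebb matrix or uses a limited number of noisy passes through it. For ergodic
sources, informative cues and recall with a small fraction of errors, the capacity
is then an explicit function of the matrix size and of the conditional entropy of
the pattern given the cue. Correlations and noise act only through this entropy.

Section II gives the model and the result. In Section III we construct a network
that attains the capacity, and in Section IV we prove the upper bound. In
Section V we show that for large matrices ordinary PNN neurons are sufficient.

{\bf Note.} The construction combines known ideas: random binning for sources with
side information \cite{SW}, hashing to uniform symbols \cite{ILL}, successive
decoding \cite{JB}, and the projection rule \cite{PGD}. Our tag neurons resemble
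the enumerated coordinates of \cite{Lit}. Lower bounds for algorithms that see a
matrix through matrix-vector products are known for Gaussian matrices \cite{SER}
and for first-order methods \cite{CMW}. Our upper bound uses a different argument.
We show that one pattern can be hidden in the internal noise by a slight change of
the other, discrete, patterns, and we calculate the entropy cost of this change.

\section{Decorrelating networks}
Logarithms are natural, $^+$ denotes transposition, $|\cdot|$ is the Euclidean
norm and $\|\cdot\|$ the operator norm. ``With high probability'' means with
probability tending to one as $n\to\infty$.

\subsection{Vector formalism}
Let $(X_t,Y_t)$ be a stationary ergodic sequence of pairs of letters from finite
alphabets, and let $\cal X$ be the alphabet of $X_t$. Let $H_0$ be the entropy rate
of $(X_t)$. Let $H$ be the entropy rate of $(X_t,Y_t)$ minus that of $(Y_t)$. We
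assume throughout that
$$0<H<H_0.\eqno(1)$$
Thus the cue carries information about the pattern but does not determine it.

The patterns $X^{(1)},\ldots,X^{(p)}$ are independent copies of
$(X_1,\ldots,X_n)$. The letters may be biased and dependent, so different patterns
may agree in most positions. The pattern to be recalled is $X=X^{(1)}$, and the
{\it cue} is the accompanying word $Y=(Y_1,\ldots,Y_n)$.

A {\it code} assigns, for each $n$, an image $\bx=(\bx_1,\ldots,\bx_N)$ to a
pattern, where $\bx_i\in{\rm R}^{q_i}$. It may use random choices, made separately
for each pattern. We require that the image be decorrelated: the vector-neurons
$\bx_1,\ldots,\bx_N$ are independent, take finitely many values, and satisfy
$$\Ex\,\bx_i=0,\qquad \Ex\,\bx_i\bx_i^+=I,\qquad |\bx_i|\le B,\eqno(2)$$
with $B$ independent of $n$. For uniformly random states, the Hopfield model, PGNN
and PNN all satisfy (2) after rescaling. A {\it PNN neuron} with $q$ frequencies
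has the states $\pm\sqrt q\,\be_l$, $l=1,\ldots,q$, as in the PNN-2 of \cite{KLM}.

The interconnections are given by the Hebb rule,
$$T_{ij}=(1-\delta_{ij})\,\frac1p\sum_{\mu=1}^p\bx_i^{(\mu)}{\bx_j^{(\mu)}}^+.
\eqno(3)$$
They form a $D\times D$ matrix $T$, where $D=\sum_iq_i$. We let $n\to\infty$ with
$$p/n\to\alpha>0,\qquad D/n\to d>0,\qquad y=d/\alpha.$$

\subsection{Retrieval procedures}
A retrieval procedure knows the source, the code and the cue. It may be randomized,
and its computations are unrestricted. It {\it succeeds with accuracy $\delta$} if
its output differs from $X$ in at most $\delta n$ letters. We consider two kinds of
access to the memory.

A {\it stable procedure with tolerance $\varepsilon$} receives a whole matrix
$\tilde T$ with $\|\tilde T-T\|\le\varepsilon$. The perturbation may depend on the
patterns and their images. The probability of success is taken for the worst
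perturbation.

An {\it analog procedure with $t$ passes and noise $\sigma$} sends signals
$\bz_1,\ldots,\bz_t\in{\rm R}^D$ with $|\bz_j|^2\le n$ through the
interconnections. It receives the fields $T\bz_j+\sigma\bzeta_j$, where the
$\bzeta_j$ are independent standard Gaussian vectors. Each signal may depend in any
way on the cue and on the earlier fields. This includes $t$ steps of any parallel
neural dynamics with bounded states and slightly noisy fields.

\subsection{Storage capacity}
Put $\Phi(y)=+\infty$ for $y>1$, and for $0<y\le1$ put
$$\Phi(y)=-\frac12\int_0^y\ln(1-\ell)\,d\ell
=\frac12\bigl[y+(1-y)\ln(1-y)\bigr]=\sum_{j\ge2}\frac{y^j}{2j(j-1)}.\eqno(4)$$

\begin{theorem}
Assume (1).

(i) Let $H<\alpha\Phi(d/\alpha)$ and $\delta>0$. There is a code for which both a
stable and an analog procedure succeed with accuracy $\delta$, with probability at
least $1-\delta$, for all large $n$. The numbers $\varepsilon>0$, $\sigma>0$ and
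$t$ do not depend on $n$.

(ii) Let $\alpha>d$ and $H>\alpha\Phi(d/\alpha)$. There is $\delta>0$ such that the
following holds for every code, every $\vartheta<1/4$ and every $\sigma>0$. The
probability of success with accuracy $\delta$ tends to zero for each stable
procedure with tolerance $n^{-\vartheta}$, and for each analog procedure with noise
$\sigma$ and at most $n^{2\vartheta}$ passes.
\end{theorem}

On $\alpha\ge d$ the function $\alpha\Phi(d/\alpha)$ decreases from $d/2$ to $0$.
Hence the capacity is $\alpha_c=d$ when $H\ge d/2$. Otherwise it is the root of
$$d+(\alpha_c-d)\ln\Bigl(1-\frac d{\alpha_c}\Bigr)=2H.\eqno(5)$$
Since $y^2/4\le\Phi(y)\le y^2/(4(1-y))$ for $y<1$, in both cases
$$\frac{d^2}{4H}\le\alpha_c\le\frac{d^2}{4H}+d.\eqno(6)$$
So as $d\to\infty$, the information $pnH$ that the memory adds to the cues is
$1/(4\ln2)\approx0.36$ bits per element of $T$, for every source and every noise.

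For example, take unbiased binary patterns and a matrix of the Hopfield size,
$D=n$. With $1\%$, $5\%$ and $10\%$ of independent errors in the cue, (5) gives
$\alpha_c\approx4.81$, $1.64$ and $1.19$. From $20\%$ up to any level below $50\%$
we have $\alpha_c=1$. Now let each pattern differ from a common prototype in $10\%$
of its letters, independently. At $10\%$ noise the capacity rises from $1.19$ to
$1.78$, so these correlations help.

Next take $N$ uniform $q$-valued letters and a matrix of the PNN size, $D=Nq$. By
(6), the capacity is at least $Nq^2/(4\ln q)$ patterns at every noise level for
which (1) holds. For approximate recall, no factor $(1-b)^2$ is necessary.

\subsection{Properties of the Hebb matrix}
Let $\Xi$ be the matrix with columns $\bx^{(1)},\ldots,\bx^{(p)}$. For a set $U$ of
neurons, $\Xi_U$ consists of the corresponding rows. By Hoeffding's inequality all
diagonal blocks of $\Xi\Xi^+/p$ are close to $I$, so with high probability
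$$\|\Xi\Xi^+/p-I-T\|=o(1).\eqno(7)$$

\begin{lemma}
Let the neurons of $U$ have total dimension $(\ell+o(1))p$, $\ell>0$. The following
limits hold in probability.

(a) The largest eigenvalue of $\Xi_U\Xi_U^+/p$ tends to $(1+\sqrt\ell)^2$. If
$\ell<1$, the smallest one tends to $(1-\sqrt\ell)^2$.

(b) Let $\ell<1$, and let $\Pi=\Xi_U^+(\Xi_U\Xi_U^+)^{-1}\Xi_U$ be the projector on
the row space of $\Xi_U$. Then $\Pi_{11}\to\ell$ and
$\max_{\mu>1}|\Pi_{\mu1}|\to0$.
\end{lemma}

\begin{proof}
For columns made of independent bounded blocks that satisfy (2), the spectrum obeys
the Marchenko--Pastur law, and
${\rm Var}(\bx_U^+F\bx_U)=O(p\|F\|^2)$ for any fixed matrix $F$
\cite[Theorems 1.3 and 1.8]{BVZ}.

By \cite[Theorems 1.5 and 1.7]{CT}, the mean largest eigenvalue is at most
$(1+\sqrt\ell)^2+o(1)$ and, for $\ell<1$, the mean smallest one is at least
$(1-\sqrt\ell)^2-o(1)$, under the following condition. For all orthogonal
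projectors $P$ of rank $r$ and all $s\ge r^{3/4}$, uniformly,
$${\rm Prob}\{|P\bx_U|^2\ge r+s\}\le o(r)/s^2.$$
The function $|P\bx_U|$ is convex and 1-Lipschitz, and $\Ex|P\bx_U|^2=r$. So
Talagrand's inequality \cite{Tal} bounds this probability by
$C\exp(-c\min(s,s^2/r))$, which is sufficient. The Marchenko--Pastur law gives the
opposite bounds on the extreme eigenvalues, and (a) follows.

Let $G=\sum_{\mu>1}\bx_U^{(\mu)}{\bx_U^{(\mu)}}^+$ and
$s={\bx_U^{(1)}}^+G^{-1}\bx_U^{(1)}$. By (a), $\|G^{-1}\|=O(1/p)$. The variance
bound gives $s-{\rm tr}\,G^{-1}\to0$, and the Marchenko--Pastur law gives
${\rm tr}\,G^{-1}\to\ell/(1-\ell)$. By the Sherman--Morrison formula,
$$\Pi_{11}=\frac s{1+s},\qquad
\Pi_{\mu1}=\frac{{\bx_U^{(1)}}^+G^{-1}\bx_U^{(\mu)}}{1+s}.$$
For $\mu>1$ the vector $G^{-1}\bx_U^{(\mu)}$ has norm $O(p^{-1/2})$ and is
independent of $\bx_U^{(1)}$. Hoeffding's inequality completes the proof of (b).
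\end{proof}

\section{A network of maximal capacity}
Here we prove Theorem 1(i). The neurons are divided into groups, which are switched
on one after another. Each neuron stores only the part of its block of letters that
the cue does not supply.

\subsection{The decorrelating map}
\begin{lemma}
Let $H<R_1<R_2<H_0$ and $\gamma>0$. For all large $k$ and every integer $Q$ with
$R_1\le(\ln Q)/k\le R_2$, there are a function $f:{\cal X}^k\to\{1,\ldots,Q\}$ and
a list $\Lambda=\Lambda(Y_1,\ldots,Y_k)\subset{\cal X}^k$ of at most $Q/4$ words
with the following properties.

(a) With probability at least $1-\gamma$, the block $(X_1,\ldots,X_k)$ lies in
$\Lambda$ and no other word of $\Lambda$ has the same value of $f$.

(b) The law of $f(X_1,\ldots,X_k)$ given $X_0,X_{-1},\ldots$ has mean total
variation distance at most $\gamma$ from the uniform law.
\end{lemma}

\begin{proof}
Take $H<R'<R_1$ and $R_2<R''<H_0$. Let $\Lambda$ consist of the words whose
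probability given $Y_1,\ldots,Y_k$ is at least $e^{-kR'}$. There are at most
$e^{kR'}$ of them. By the Shannon--McMillan--Breiman theorem, the true block is in
$\Lambda$ with probability tending to one as $k\to\infty$. Choose $f$ uniformly at
random. The probability of a collision in (a) is at most $e^{kR'}/Q\to0$.

By the ergodic theorem,
$-k^{-1}\ln{\rm Prob}(X_1,\ldots,X_k\mid X_0,X_{-1},\ldots)\to H_0$. So, apart from
a part of vanishing mean mass, the conditional law of the block has all its atoms
below $e^{-kR''}$. Consider the image of the remaining part under $f$. By the
Cauchy--Schwarz inequality, its mean $\ell_1$ distance from the uniform measure of
the same mass is at most $(Qe^{-kR''})^{1/2}\to0$. Thus the sum of the errors in
(a) and (b) tends to zero on average over $f$, and some $f$ is suitable.
\end{proof}

We cut a pattern into consecutive blocks. Different blocks may have different $k$
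and $Q$. Given the letters preceding the $i$th block, couple the value of $f$ on
this block optimally with an exactly uniform symbol $s_i$, using a fresh random
choice. By (b), stationarity and convexity of the distance, $s_i$ differs from the
value of $f$ with probability at most $\gamma$. The symbol $s_i$ is uniform given
all preceding letters and random choices. Hence {\it the symbols $s_i$ are exactly
independent and uniform}. The symbol $s_i$ selects the state of the $i$th neuron.

Call a block {\it regular} if (a) holds for it and $s_i$ equals the value of $f$.
A block is irregular with probability at most $2\gamma$. A regular block is
determined by $s_i$ and the cue.

\subsection{Input neurons and tags}
Group 0 consists of {\it input neurons}. Fix $k_0$ and $Q_0$ as in Lemma 2, and
take the first $N_0=\lfloor\beta n\rfloor$ blocks of length $k_0$. Represent the
symbol $s$ by the Potts vector $\bd_s\in{\rm R}^{Q_0-1}$, normalized by
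$\langle\bd_s,\bd_{s'}\rangle=Q_0\delta_{ss'}-1$. These vectors satisfy (2). By
choosing $\beta>0$ small, we make both the dimension of this group and the number of
its letters arbitrarily small fractions of $n$. We will not recall these letters.

Group 1 consists of {\it tags}. They are PNN neurons with $q$ frequencies, and their
total dimension is a fixed positive multiple of $n$. Their states are random and
independent of the pattern.

Retrieval starts as follows. The $i$th input neuron emits
$\bz_i=\sum_{s\in f(\Lambda_i)}\bd_s$, where $\Lambda_i$ is the list given by the
cue. All other neurons are silent. Each tag then takes the state that has the
largest scalar product with its field.

\begin{lemma}
Let $\omega>0$. If $q$ is large and $\varepsilon$ is small, then with probability at
least $1-4\gamma-o(1)$ the fraction of wrong tags is at most $\omega$. This holds
even if an arbitrary vector of norm at most $\varepsilon|\bz|$ is added to $T\bz$.
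\end{lemma}

\begin{proof}
We have $\langle\bz_i,\bx_i^{(1)}\rangle\ge3Q_0/4$ for a regular block, and
$\langle\bz_i,\bx_i^{(1)}\rangle\ge-Q_0/4$ always. With probability at least
$1-4\gamma$, at least half of the blocks are regular. Then
$\langle\bz,\bx^{(1)}\rangle\ge N_0Q_0/4$.

The field of the $i$th tag is $\sum_\mu w_\mu\bx_i^{(\mu)}$, where
$w_\mu=\langle\bz,\bx^{(\mu)}\rangle/p$. Thus $w_1\ge a>0$, and
$\sum_\mu w_\mu^2\le C$ by Lemma 1(a). The constants $a$ and $C$ do not depend on
$q$. Since $\bz$ is independent of the other patterns, Hoeffding's inequality gives
$\max_{\mu>1}|w_\mu|\to0$.

Given the $w_\mu$, the internal noises $\sum_{\mu>1}w_\mu\bx_i^{(\mu)}$ of different
tags are independent. By Bernstein's inequality, some coordinate of such a noise
reaches $a\sqrt q/4$ in modulus with probability at most
$2q\exp(-a^2q/(32C))+o(1)$. The added vector has norm at least $a\sqrt q/4$ on at
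most $16\varepsilon^2|\bz|^2/(a^2q)$ tags, which is a fraction $O(\varepsilon^2)$.
At every other tag the signal $w_1\sqrt q\ge a\sqrt q$ selects the right state. The
law of large numbers finishes the proof.
\end{proof}

\subsection{The vector-neurons}
\begin{lemma}
Let $0<\ell<1$ and $0<r<-\frac12\ln(1-\ell)$. There is $c>0$ such that for all large
$q$ there is a set of $\lceil e^{rq}\rceil$ states in ${\rm R}^q$ with the following
properties. A uniformly chosen state $\bx$ satisfies (2) with $B=2\sqrt q$. If
$\bzeta$ is an independent standard Gaussian vector and
$$\bh=\ell\,\bx+\sqrt{\ell(1-\ell)}\;\bzeta,\eqno(8)$$
then, with probability tending to one as $q\to\infty$,
$$\langle\bx-\bx',\bh\rangle>cq\quad\mbox{for all states }\bx'\ne\bx.\eqno(9)$$
\end{lemma}

\begin{proof}
Choose $Q=\lceil e^{rq}\rceil$ independent uniform points on the sphere of radius
$\sqrt q$. Then $\langle\bx,\bh\rangle/q\to\ell$ and $|\bh|^2/q\to\ell$. Take
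$\ell'<\ell$ with $r<-\frac12\ln(1-\ell')$. For another point, the cosine of its
angle with $\bh$ exceeds $\sqrt{\ell'}$ with probability at most
$(1-\ell')^{(q-1)/2}$. The union bound gives (9) for any
$c<\ell-\sqrt{\ell\ell'}$.

The empirical mean and second-moment matrix of the points differ from $0$ and $I$
by at most $q^2/Q$ in mean square. Fix a set for which these differences and the
failure probability of (9) all tend to zero. Centering and whitening it moves each
point by $o(\sqrt q)$, so (9) survives with a smaller $c$.
\end{proof}

\subsection{Successive retrieval}
Since $H<\alpha\Phi(y)$, we can choose $R\in(H,H_0)$, numbers
$0<\ell_1<\cdots<\ell_L<y$ with $\ell_{L-1}<1$, and rates
$0<r_g<-\frac12\ln(1-\ell_g)$, so that
$$\alpha\sum_{g=1}^{L-1}(\ell_{g+1}-\ell_g)\,r_g>R.\eqno(10)$$
For $y\le1$ this follows from the Riemann sums of (4). For $y>1$ take $\ell_L>1$ and
$\ell_{L-1}$ close to $1$.

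Groups $1,\ldots,L$ consist of $q$-dimensional neurons, and groups $1,\ldots,g$ have
total dimension $\ell_gp+O(1)$. Group 1 consists of the tags. A neuron of group
$g+1$ has the states given by Lemma 4 for $(\ell_g,r_g)$. It carries a block of
$\lfloor r_gq/R\rfloor$ letters. For large $q$, Lemma 2 applies to these blocks, and
by (10) there are enough neurons to cover the pattern. We ignore a last incomplete
block and give random states to the surplus neurons. The input group is made small
enough to fit in the remaining dimension, which is then filled with unused random
binary neurons. This defines a code.

Suppose that every product $T\bz$ is available with an error of norm at most
$\varepsilon|\bz|$. This covers stable procedures. It also covers analog ones: after
a signal is scaled to norm $\sqrt n$, the relative error is at most
$2\sigma\sqrt{D/n}$ with high probability.

The tags are found by Lemma 3. Suppose that we have an estimate $\hat\bx_U$ for the
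set $U$ of groups $1,\ldots,g$, and let $V$ be group $g+1$. Using $J$ passes we
calculate
$$\hat\bh=T_{VU}\cdot\frac15\sum_{j=0}^{J-1}
\Bigl(I-\frac{I+T_{UU}}5\Bigr)^j\hat\bx_U.\eqno(11)$$
Each neuron of $V$ takes the state that has the largest scalar product with
$\hat\bh_i$.

We compare (11) with the ideal field
$$\bh=\Xi_V\Xi_U^+(\Xi_U\Xi_U^+)^{-1}\bx_U^{(1)},\qquad\mbox{that is,}\qquad
\bh_i=\Pi_{11}\bx_i^{(1)}+\sum_{\mu>1}\Pi_{\mu1}\bx_i^{(\mu)}.$$
The matrix $\Xi_V$ is independent of $\Pi$. So, given $\Pi$, the pairs
$(\bx_i^{(1)},\bh_i)$, $i\in V$, are independent and identically distributed. Also
$\sum_{\mu>1}\Pi_{\mu1}^2=\Pi_{11}(1-\Pi_{11})$. By Lemma 1(b) and the central limit
theorem, each pair converges in law to the pair in (8) with $\ell=\ell_g$. Condition
(9) is open. Hence, for large $q$, it holds with high probability for all but a
fraction $\gamma$ of the neurons of $V$. Such a neuron can be wrong only if
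$|\hat\bh_i-\bh_i|\ge c\sqrt q/4$.

By Lemma 1(a), with high probability the spectrum of $\Xi_U\Xi_U^+/p$ lies in
$[\lambda,5]$, where $\lambda=(1-\sqrt{\ell_{L-1}})^2/2$, and
$\|\Xi\Xi^+/p\|\le(2+\sqrt y)^2$. These bounds do not depend on $q$. Also
$|\hat\bx_U|\le2\sqrt D$. From (7) and the geometric series in (11) we obtain
$$|\hat\bh-\bh|\le C\,|\hat\bx_U-\bx_U^{(1)}|
+\bigl(C(1-\lambda/5)^J+C_J\,\varepsilon+o(1)\bigr)\sqrt n,$$
where $C$ is independent of $q,J,\gamma,\varepsilon$, and $\varepsilon\le1$.

Let $e_gn$ be the total dimension of the wrong neurons in groups $1,\ldots,g$. Then
$|\hat\bx_U-\bx_U^{(1)}|^2\le16e_gn$, and therefore
$$e_{g+1}\le e_g+\gamma d+\frac{16|\hat\bh-\bh|^2}{c^2n}+o(1)
\le C'\bigl(e_g+\gamma+(1-\lambda/5)^{2J}+C_J^2\varepsilon^2\bigr)+o(1).\eqno(12)$$
The constant $C'$ is also independent of $q,J,\gamma,\varepsilon$, and $L$ is fixed.
We choose first $\gamma$, then the input group, then $q$ and $J$, and finally
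$\varepsilon$. By Lemma 3 and (12), this makes $e_L$ as small as we wish, with
probability at least $1-4\gamma-o(1)$.

It remains to decode each block from its symbol and the cue. Wrong neurons spoil at
most $e_Ln\max_gr_g/R$ letters. Irregular blocks contain at most $2\gamma n$ letters
on average, and the input group contains at most $\beta k_0n$. By Markov's
inequality, the total is below $\delta n$ with probability at least $1-\delta$ when
these parameters are small. We have used $1+(L-1)J$ passes. Theorem 1(i) is proved.

\section{Upper bound on the storage capacity}
Now $y<1$ and the code is arbitrary. Let $T^0$ be the matrix (3) with the term
$\mu=1$ omitted. It is independent of $(X,Y)$. We show that a small perturbation
makes $T$ look like $T^0$, up to a likelihood factor $e^{p\Phi(y)+o(n)}$.

\subsection{Hiding a pattern in the internal noise}
\begin{lemma}
There are a random symmetric matrix $T'$ and an event $\cal G$ of probability
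$1-o(1)$ such that $\|T-T'\|\le n^{-1/4}\ln^3n$ on $\cal G$, and for every function
$F\ge0$
$$\Ex\bigl[F(T',X,Y)\,1_{\cal G}\bigr]\le e^{p\Phi(y)+o(n)}\;\Ex\,F(T^0,X,Y).
\eqno(13)$$
The term $o(n)$ does not depend on $F$.
\end{lemma}

\begin{proof}
Write $\bx=\bx^{(1)}$ and $m=p-1$. In this proof $\Xi$ is the $D\times m$ matrix of
the {\it other} images. Its law is denoted by $P$, and $P_i$ is the law of the $i$th
neuron. Put
$$A=\Xi/\sqrt p,\qquad\ba=\bx/\sqrt p,\qquad
\eta=n^{-1/4}\ln^2n,\qquad\kappa=n^{-1/2}\ln n.$$
Each estimate below holds with high probability. We fix deterministic error terms
for all of them and let $\cal G$ be the event that they all hold. In particular, on
$\cal G$ the singular values of $A$ are bounded above and away from zero, and
$|\bx|^2=D+o(n)$. Whenever the construction below is undefined, we put $T'=T^0$.

The idea is that for a unit vector $\bv$ with $A\bv=0$,
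$$(A+\ba\bv^+)(A+\ba\bv^+)^+=AA^++\ba\ba^+.$$
So the first pattern can be spread over the others. We choose $\bv$ at random and
round the result to admissible neuron states.

{\it 1) Choice of $\bv$.} Let $\Pi$ be the projector on the row space of $A$, and
let $\bzeta$ be an independent standard Gaussian vector in ${\rm R}^m$. Put
$$\bv=\nu\,(I-\Pi+\eta\Pi)\bzeta,\qquad\nu^2=1/(m-D).$$
The standard bounds for Gaussian and chi-square variables give
$$|\bv|^2=1+o(\eta),\qquad|\Pi\bv|^2=(1+o(1))\,\eta^2\nu^2D,\qquad
\max_\mu|v_\mu|\le\kappa/B^2.\eqno(14)$$
In particular $|A\bv|=O(\eta)$. Since $|\bzeta|^2=m+o(n)$, the conditional density
of $\bv$ satisfies
$$\rho(\bv\mid\Xi)=(2\pi\nu^2)^{-m/2}\eta^{-D}e^{-|\bzeta|^2/2}
\le\rho_*:=(2\pi e\nu^2)^{-m/2}\eta^{-D}e^{o(n)}.\eqno(15)$$

{\it 2) Rounding.} Treat the blocks $\bx_i^{(\mu)}$ of $\Xi$ independently. With
probability $1-\kappa$ keep a block. With probability $\kappa$ replace it by a fresh
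sample from the law
$$P_i({\bf u})\bigl(1+v_\mu\langle\bx_i,{\bf u}\rangle/\kappa\bigr).$$
By (2) and (14) this is a probability law with mean $v_\mu\bx_i/\kappa$. Call the
new matrix $\Xi'$, its blocks ${\bx'}_i^{(\mu)}$, and the transition probability
$K_\bv(\Xi,\Xi')$. For every fixed $\bv$ with $\max_\mu|v_\mu|\le\kappa/B^2$,
$$\sum_\Xi P(\Xi)K_\bv(\Xi,\Xi')=P(\Xi')\,{\cal L}_\bv(\Xi'),\qquad
{\cal L}_\bv(\Xi')=\prod_{i,\mu}
\bigl(1+v_\mu\langle\bx_i,{\bx'}_i^{(\mu)}\rangle\bigr).\eqno(16)$$

Given $\bx$, $\Xi$ and $\bv$, the mean of $\Xi'$ is $(1-\kappa)\Xi+\bx\bv^+$. The
deviations of its blocks from their means are independent and bounded, with mean
square at most $4B^2\kappa$. By the matrix Bernstein inequality \cite{Tro}, the
matrix of deviations has norm $O(\sqrt{\kappa n\ln n}+\ln n)=O(n^{1/4}\ln n)$. Hence
$$A':=\Xi'/\sqrt p=A+\ba\bv^++E,\qquad\|E\|=o(\eta).$$
Together with (14), this gives
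$$\|A'A'^+-AA^+-\ba\ba^+\|=O(\eta),\qquad|A'\bv-\ba-A\bv|=o(\eta).\eqno(17)$$
Let $T'$ be $A'A'^+$ with its diagonal blocks removed. Removing the diagonal blocks
at most doubles a norm, so $\|T-T'\|=O(\eta)$. Note that $T'$ is the same function of
$\Xi'$ as $T^0$ is of $\Xi$.

{\it 3) The likelihood factor.} Let
$\theta_{i\mu}=v_\mu\langle\bx_i,{\bx'}_i^{(\mu)}\rangle$, so that
$|\theta_{i\mu}|\le\kappa$. By (17),
$$\sum_{i,\mu}\theta_{i\mu}=p\,\ba^+A'\bv=D+o(n).$$
By (2) and Hoeffding's inequality,
$\sum_i\langle\bx_i,\bx_i^{(\mu)}\rangle^2=|\bx|^2+o(n)$ uniformly over the columns
of $\Xi$. Only $o(n)$ blocks are replaced in each column, so the same is true for
$\Xi'$. Thus $\sum_{i,\mu}\theta_{i\mu}^2=D+o(n)$. Expanding the logarithm to second
order, we obtain
$${\cal L}_\bv(\Xi')\le e^{D/2+o(n)}.\eqno(18)$$

{\it 4) The possible values of $\bv$, given $\Xi'$.} Let $G'=A'A'^+$. Let
$\Pi'=A'^+G'^{-1}A'$ be the projector on the row space of $A'$, and put
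$\bv_0=A'^+G'^{-1}\ba$. By (17), $G'\ge(1-o(1))AA^+$. Using (17) and (14), we find
$$|\Pi'\bv-\bv_0|^2=(A'\bv-\ba)^+G'^{-1}(A'\bv-\ba)
\le(1+o(1))\bigl(|\Pi\bv|+o(\eta)\bigr)^2=(1+o(1))\,\eta^2\nu^2D.\eqno(19)$$
By (17) and Lemma 1(b),
$$|\bv_0|^2=\ba^+G'^{-1}\ba=\ba^+(AA^++\ba\ba^+)^{-1}\ba+o(1)=y+o(1).$$
Therefore
$$|\bv-\Pi'\bv|^2=|\bv|^2-|\Pi'\bv|^2\le1-y+o(1).\eqno(20)$$

Let $\Omega(\Xi')$ be the set of all $\bv$ that satisfy (18), the final bounds in
(19) and (20), and $\max_\mu|v_\mu|\le\kappa/B^2$. We take it to be empty if $G'$ is
singular. This set depends only on $\Xi'$ and $\bx$. It lies in a product of two
balls, of dimensions $D$ and $m-D$. A ball of radius $r$ in ${\rm R}^j$ has volume at
most $(2\pi er^2/j)^{j/2}$. Hence
$${\rm vol}\,\Omega(\Xi')\le(2\pi e\nu^2)^{m/2}\,\eta^D\,(1-y)^{(p-D)/2}e^{o(n)}.
\eqno(21)$$

{\it 5) Change of measure.} Condition on $X$, $Y$ and $\bx$, which are independent of
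$\Xi$, and regard $F$ as a function of $\Xi'$. On $\cal G$ we have $\rho\le\rho_*$ and
$\bv\in\Omega(\Xi')$. We use these two facts and then sum over $\Xi$ by (16):
\begin{align*}
\Ex[F\,1_{\cal G}]
&=\sum_{\Xi,\Xi'}\int P(\Xi)\,\rho(\bv\mid\Xi)\,K_\bv(\Xi,\Xi')\,F(\Xi')\,
1_{\cal G}\,d\bv\\
&\le\rho_*\sum_{\Xi'}P(\Xi')F(\Xi')\int_{\Omega(\Xi')}{\cal L}_\bv(\Xi')\,d\bv\\
&\le e^{D/2+o(n)}(1-y)^{(p-D)/2}\sum_{\Xi'}P(\Xi')F(\Xi').
\end{align*}
In the last line we used (15), (18) and (21). The factor in front of the sum is
$e^{p\Phi(y)+o(n)}$. Averaging over $X$, $Y$ and $\bx$ gives (13).
\end{proof}

\subsection{Probability of recognition}
We now prove Theorem 1(ii). For $\delta\le1/2$, a Hamming ball of radius $\delta n$
contains at most $e^{n\varphi(\delta)}$ words, where
$$\varphi(\delta)=-\delta\ln\delta-(1-\delta)\ln(1-\delta)+\delta\ln|{\cal X}|.$$
Choose $\delta>0$ so that $\alpha\Phi(y)+\varphi(\delta)+2\delta<H$. Call the pair
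$(X,Y)$ {\it typical} if ${\rm Prob}(X\mid Y)\le e^{-n(H-\delta)}$. By the
Shannon--McMillan--Breiman theorem, it is typical with high probability.

Fix a procedure of either kind. For a typical pair, let $F(M,X,Y)$ be the probability
that the procedure succeeds when it is run on the matrix $M$ with the cue $Y$. For
other pairs put $F=0$. When the procedure is run on $T^0$, its output is independent
of $X$ given $Y$. Hence
$$\Ex\,F(T^0,X,Y)\le e^{-n(H-\delta-\varphi(\delta))},$$
and Lemma 5 gives
$$\Ex\bigl[F(T',X,Y)\,1_{\cal G}\bigr]\le e^{-\delta n+o(n)}.\eqno(22)$$

To a stable procedure we present $\tilde T=T'$ on $\cal G$, and $\tilde T=T$
otherwise. For large $n$ this is within the tolerance $n^{-\vartheta}$. By (22), the
probability of success tends to zero.

For an analog procedure, condition on the patterns, their images, the cue and all the
variables in Lemma 5. Suppose that $\cal G$ holds, and put $\Delta=T-T'$. Run the
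procedure on $T$. The logarithm of the likelihood ratio of the received fields, under
$T$ relative to $T'$, is
$$\sum_{j=1}^t\Bigl(\frac{\langle\Delta\bz_j,\bzeta_j\rangle}\sigma
+\frac{|\Delta\bz_j|^2}{2\sigma^2}\Bigr).$$
Here $\sum_j|\Delta\bz_j|^2\le t\,n^{1/2}\ln^6n=o(n)$. The first terms form a
martingale with variance $o(n)$. So the likelihood ratio is at most $e^{\delta n/2}$
with high probability. The probability of success on $T$ is therefore at most
$$o(1)+e^{\delta n/2}\,\Ex\bigl[F(T',X,Y)\,1_{\cal G}\bigr],$$
which tends to zero by (22). Theorem 1(ii) is proved.

\section{Graded parametrical neural network}
The network of Section III uses random sets of states and an approximate matrix
inversion. For large $d$ both can be avoided. We take PNN neurons and give fewer
frequencies to those that are switched on later, since they receive a stronger
signal. They use the dynamic rule of \cite{KLM}: a neuron selects the coordinate of
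its field that is largest in modulus, together with its sign.

\begin{theorem}
Assume (1), and let $\delta>0$. There are arbitrarily large $d$, and loadings
$\alpha\ge(1-\delta)d^2/(4H)$, for which the following holds. There is a code in which
all neurons outside the input group are PNN neurons, and an analog procedure with
fixed $\sigma>0$ that succeeds with accuracy $\delta$, with probability at least
$1-\delta$, for all large $n$. The procedure updates each PNN neuron once by the
above rule, in a bounded number of passes, and then decodes the blocks.
\end{theorem}

\begin{proof}
Fix $R\in(H,H_0)$, an integer $L\ge2$ and a small $\gamma>0$. Let $q$ be a large
multiple of $(L-1)!$, and put $\omega=(\ln q)^{-3}$ and $k=\lfloor(\ln q)/R\rfloor$.
Groups $1,\ldots,L$ have dimension $W$ each. For $1\le g<L$, group $g+1$ consists of
$gW/q$ PNN neurons with $q/g$ frequencies, each carrying $k$ letters. Lemma 2 applies
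with $Q=2q/g$. Up to rounding, we define $W$ and $p$ by
$$\frac{L(L-1)W}{2q}=\frac nk,\qquad p=\frac{qW}{2(1+\gamma)\ln q}.$$
The first equation says that the blocks can cover the pattern. The input group has
dimension at most $\gamma W$ and at most $\gamma n$ letters. Then $d\to\infty$ and
$D/p\to0$ as $q\to\infty$, and
$$\frac{4H\alpha}{d^2}\ge\frac{Hk}{\ln q}\cdot
\frac{L(L-1)}{(1+\gamma)(L+\gamma)^2}.$$
This exceeds $1-\delta$ if $R$ is close to $H$, $\gamma$ is small, and $L$ and $q$ are
large.

Group 1 consists of tags. We give them so many frequencies that, by Lemma 3, their
error fraction is at most $\omega$. After the tags are found, the input neurons are
switched off. Suppose that each of the groups $1,\ldots,g$ has error fraction at most
$\omega$, and let $\hat\bx_U$ be their joint state. Group $g+1$ is updated by the
field of $\hat\bx_U$, which is
$$\bh_i=\frac1p\sum_\mu u_\mu\bx_i^{(\mu)},\qquad
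u_\mu=\langle\bx_U^{(\mu)},\hat\bx_U\rangle.$$

A wrong neuron of dimension $q_j$ changes $u_\mu$ by at most $2q_j$. It contributes at
most $4q_j$ to $|\hat\bx_U-\bx_U^{(1)}|^2$. Also $\|\Xi\|\le2\sqrt p$ by Lemma 1(a).
We compare with the case $\hat\bx_U=\bx_U^{(1)}$, to which Hoeffding's inequality and
the law of large numbers apply. With high probability,
$$u_1\ge(1-2\omega)gW,\qquad\max_{\mu>1}|u_\mu|\le3\omega gW,\qquad
\tau^2:=\sum_{\mu>1}u_\mu^2\le(1+5\sqrt\omega)^2\,pgW.$$

The useful signal in $p\bh_i$ has amplitude $S=u_1\sqrt{q/g}$. The state $\hat\bx_U$
does not depend on the vectors $\bx_i^{(\mu)}$, $\mu>1$, of group $g+1$. Conditionally
on the first pattern, its image and the preceding steps, each coordinate of the
internal noise is therefore a sum of independent centered terms. These terms have size
$O(\omega S)$ and total variance $\tau^2$. As $q\to\infty$,
$$S^2/\tau^2\ge(1-o(1))\,qW/p=(2+2\gamma-o(1))\ln q.$$
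Since $\omega\ln q\to0$, Bernstein's inequality shows that for fixed $0<\theta<1$ a
noise coordinate reaches $\theta S$ in modulus with probability at most
$q^{-\theta^2(1+\gamma)+o(1)}$.

Choose $\theta<1$ with $\theta^2(1+\gamma)>1$. Then for some $c>0$, except with
probability $q^{-c}$, the internal noise is below $\theta S$ on all wrong coordinates
and below $(1-\theta)S/2$ on the right one. For small $\sigma$, the analog noise in
$p\bh_i$ is below $(1-\theta)S/4$ on all coordinates, except with probability $1/q$.
When these bounds hold, the neuron takes the right state.

The neurons of the group are conditionally independent. Hence for large $q$ their
error fraction is at most $\omega$ with high probability. This completes the
induction. The blocks are decoded as in Section III.
\end{proof}

By (6), this network is asymptotically optimal among all codes and all procedures
covered by Theorem 1.

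\section{Conclusions}
For decorrelating codes with bounded neurons and for stable or analog retrieval, the
capacity of Hebbian memory is given by $\alpha_c=d$ or by Eq.~(5). With a suitable
code, a pattern costs only its conditional entropy given the cue. For large matrices
the rate is $1/(4\ln2)$ bits per element, the constant that Palm and Sommer obtained
as an upper estimate for sparse coding. Here it is both attained and shown to be
optimal, for every ergodic source and noise satisfying (1).

The results are asymptotic, and the block tables of Lemmas 2 and 4 are obtained by
random choice. Retrieval proceeds in stages, and we do not prove that the recalled
images are attractors of the usual energy descent. The upper bound does not cover
procedures that rely on the exact entries of $T$, codes with dependent neurons, or
neurons whose size grows with $n$. The last case is the one in which the decorrelating
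PNN is estimated to store a superlinear number of patterns. It would be interesting to
know whether (6) remains true there.

\begin{thebibliography}{99}

\bibitem{Ami} D. Amit, H. Gutfreund, H. Sompolinsky, ``Storing infinite numbers of
patterns in a spin-glass model of neural networks,'' {\it Phys. Rev. Lett.}, vol. 55,
pp. 1530--1533, 1985.

\bibitem{Kan} I. Kanter, ``Potts-glass models of neural networks,'' {\it Phys. Rev.
A}, vol. 37, pp. 2739--2742, 1988.

\bibitem{KLM} B.V. Kryzhanovsky, L.B. Litinskii, A.L. Mikaelian, ``Vector-neuron
models of associative memory,'' arXiv:cond-mat/0412680, 2004.

\bibitem{Lit} L.B. Litinskii, ``Parametrical neural networks and some other similar
architectures,'' arXiv:cs/0608073, 2006.

\bibitem{KT} E. Kropff, A. Treves, ``The storage capacity of Potts models for semantic
memory retrieval,'' arXiv:cond-mat/0507111, 2005.

\bibitem{PS} G. Palm, F.T. Sommer, ``Information capacity in recurrent McCulloch--Pitts
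networks with sparsely coded memory states,'' {\it Network}, vol. 3, 1992.

\bibitem{SSP} F. Schwenker, F.T. Sommer, G. Palm, ``Iterative retrieval of sparsely
coded associative memory patterns,'' {\it Neural Networks}, vol. 9, pp. 445--455, 1996.

\bibitem{GHLV} V. Gripon, J. Heusel, M. L\"owe, F. Vermet, ``A comparative study of
sparse associative memories,'' arXiv:1512.08892, 2015.

\bibitem{Sto} M. Stojnic, ``Capacity of the Hopfield-Hebbian dynamics with correlated
patterns,'' arXiv:2610.38437, 2026.

\bibitem{Bar} N. Barnfield, J. Kim, E. Nichani, J.D. Lee, Y.M. Lu, ``Sharp capacity
thresholds in linear associative memory: from top-1 retrieval to tail-average
learning,'' arXiv:2605.05189, 2026.

\bibitem{SW} D. Slepian, J.K. Wolf, ``Noiseless coding of correlated information
sources,'' {\it IEEE Trans. Inform. Theory}, vol. 19, pp. 471--480, 1973; T.M. Cover,
``A proof of the data compression theorem of Slepian and Wolf for ergodic sources,''
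{\it ibid.}, vol. 21, pp. 226--228, 1975.

\bibitem{ILL} R. Impagliazzo, L.A. Levin, M. Luby, ``Pseudo-random generation from
one-way functions,'' {\it Proc. 21st ACM STOC}, pp. 12--24, 1989.

\bibitem{JB} A. Joseph, A.R. Barron, ``Fast sparse superposition codes have near
exponential error probability for $R<C$,'' {\it IEEE Trans. Inform. Theory}, vol. 60,
pp. 919--942, 2014.

\bibitem{PGD} L. Personnaz, I. Guyon, G. Dreyfus, ``Information storage and retrieval
in spin-glass like neural networks,'' {\it J. Physique Lett.}, vol. 46,
pp. L359--L365, 1985.

\bibitem{SER} M. Simchowitz, A. El Alaoui, B. Recht, ``Tight query complexity lower
bounds for PCA via finite sample deformed Wigner law,'' arXiv:1804.01221, 2018.

\bibitem{CMW} M. Celentano, A. Montanari, Y. Wu, ``The estimation error of general
first order methods,'' {\it Proc. 33rd Conference on Learning Theory}, 2020.

\bibitem{BVZ} J. Bryson, R. Vershynin, H. Zhao, ``Marchenko--Pastur law with relaxed
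independence conditions,'' arXiv:1912.12724, 2019.

\bibitem{CT} D. Chafa\"{\i}, K. Tikhomirov, ``On the convergence of the extremal
eigenvalues of empirical covariance matrices with dependence,'' arXiv:1509.02231, 2015.

\bibitem{Tal} M. Talagrand, ``Concentration of measure and isoperimetric inequalities
in product spaces,'' {\it Publ. Math. IH\'ES}, vol. 81, pp. 73--205, 1995.

\bibitem{Tro} J.A. Tropp, ``User-friendly tail bounds for sums of random matrices,''
{\it Found. Comput. Math.}, vol. 12, pp. 389--434, 2012.

\end{thebibliography}
\end{document}
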